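# Exact Federated Learning under both Data Heterogeneity and Poisoning Attack with a Fixed Proxy Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A few clean proxy samples allow a federated learning (FL) server to withstand heterogeneous clients and a malicious majority. Existing guarantees, including that of SmartFL (Xie et al., 2022), stop at an error floor. We propose ExactFL, which removes this floor in the interpolation regime using a proxy set that never grows. For smooth Polyak–Łojasiewicz losses, it needs one honest client per round, whose identity may change arbitrarily. Its excess risk converges linearly to zero, even with a single proxy sample from a shifted distribution. The time constant is exponential in the number of clients, and we show that an exponential dependence is unavoidable for methods of this form. When some fixed mixture of clients is honest, a variant matches the rate of gradient descent up to a constant factor. Its proxy size is independent of the dimension, the accuracy and the number of rounds, and is optimal up to logarithmic factors.

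## 1. Introduction

FL trains one model from updates computed by many clients. The server must aggregate these updates without knowing whether an unusual one reflects unusual data or an attack. A small clean **proxy set** helps it decide.

SmartFL [1] minimizes the proxy loss over the convex hull of the client models. Its main theorem assumes one honest client per round and $\beta$-smooth losses satisfying the Polyak–Łojasiewicz (PL) inequality with constant $\mu$. It gives linear convergence down to the floor

$$
\frac{V_1}{2\mu\gamma V_2}\Big[\eta_0\Big(\frac{V_3}{2}+\frac{\beta+1}{2}V_1\Big)+\epsilon_0+\delta_0\Big].\tag{1}
$$

Here $V_1,V_2$ are upper and lower bounds on squared gradient norms, $V_3,\delta_0$ bound the errors of the proxy gradient and loss, and $\gamma,\eta_0,\epsilon_0$ describe the honest update.

This floor is positive even for a perfect proxy. Moreover, the assumed proxy accuracy cannot hold uniformly. In least squares with $n$ proxy samples and $d>n$ parameters, there are models with zero proxy loss and arbitrarily large risk. Each aggregation that uses the proxy can tell the attackers more about where these models lie. Using fresh samples avoids the problem, but then $n$ grows with the number of rounds.

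*Can a fixed proxy set, of size independent of the model, give linear convergence to the exact optimum under any number of attackers?* We show that it can in the interpolation regime, where an optimal model fits every clean sample. The main observation is that attackers must spend a message to keep the server uncertain at a given scale of the gradient norm. With $M$ messages per round, they can sustain only $O(M)$ nested uncertainties, however long training lasts.

We make three contributions.

- We prove exact linear convergence with one honest client per round, of arbitrary identity. One proxy sample can suffice.
- For a fixed honest mixture, we obtain the rate $e^{-\Omega(t/\kappa)}$, where $\kappa=\beta/\mu$. The proxy is consulted only finitely often in an infinite run.
- We prove lower bounds on the time constant in the first setting and on the proxy size in the second.

## 2. Related Work

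### 2.1 Robustness with Non-IID Data

Without trusted data, heterogeneity forces an error floor [2]. Under interpolation, exact convergence is possible for a sufficiently small malicious fraction [2], but the tolerable fraction shrinks as relative heterogeneity grows [3]. MeritFed [4] optimizes aggregation weights on validation data. Its PL bound has a floor proportional to the error with which each round minimizes the population loss over the weights.

### 2.2 Robustness to a Malicious Majority

Zeno++ [5] and FLTrust [6] score updates using server data and converge to a neighborhood of the optimum. Bant [7] allows one honest client of changing identity, and its bounds retain a term $\tilde O(1/n)$. Liu et al. [8] obtain a dimension-free floor for IID clients, with $n$ growing logarithmically in the horizon. Mai et al. [9] study shifted server data experimentally.

Our first method follows the list-decoding approach of Charikar, Steinhardt and Valiant [10]: build candidates, then select one with trusted data. The closest FL method is LiD-FL [11], for strongly convex losses and IID clients. It prunes its list by client votes based on validation oracles. Its floor depends on their accuracy, and its failure probability bound grows with the horizon. Our pruning uses neither loss values nor client identities. Other borrowed tools are credited in **Appendix** A.

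## 3. Background

**Generic FL.** The goal is to minimize a risk $\mathcal L:\mathbb R^d\to\mathbb R$. Write $g=\nabla\mathcal L$ and $\mathcal E=\mathcal L-\min\mathcal L$. In each round the server broadcasts one model and receives replies $x_1,\dots,x_M\in\mathbb R^d$, with $M\ge2$. A reply is a negated, rescaled local update. Clients may collude and adapt to all earlier rounds.

**Loss.** Throughout, $\mathcal L$ is $\beta$-smooth and $\mu$-PL, possibly non-convex, with $\kappa=\beta/\mu\ge1$. The server knows the constants in the assumptions and a positive bound $G\ge\|g(w^0)\|$ for the initial model $w^0$.

**Honest replies.** For a constant $A\ge1$, a reply $x$ at a model with gradient $g$ is *honest* if

$$
\langle g,x\rangle\ge\|g\|^2,\qquad \|x\|\le A\|g\|.\tag{2}
$$

**Proxy data.** The server privately holds $n$ samples $\mathcal D_s$, with loss $\mathcal L_s(w)=\frac1n\sum_{\xi\in\mathcal D_s}\ell(w,\xi)$.

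## 4. ExactFL

### 4.1 Method

**Search Tree.** Following every reply would keep the honest trajectory, but the number of trajectories would grow exponentially with their length. ExactFL keeps this number bounded. Set

$$
\Lambda=7A^2\kappa^{3/2},\qquad D=\lceil4\kappa A^2(M+1)\ln\Lambda\rceil,\qquad G_j=G\Lambda^{-(M+1)j}.
$$

A node $v$ of the tree stores a model, also written $v$, and the replies received at it. If $v$ has depth $j$, its *radius* $r_v$ is the smallest $r\in\{G_j,\Lambda G_j,\dots,\Lambda^MG_j\}$ such that no reply at $v$ has norm in $(r,\Lambda r]$. It exists because these $M+1$ intervals are disjoint.

> **Algorithm 1: ExactFL.** Broadcast $w^0$ and make it the root. For stages $j=1,2,\dots$:
>
> 1. **Expand** each node $v$ of depth $j-1$. Starting from $v$, repeat $D$ times: replace every current model $w$ by the $M$ models $w-x_i/(\beta A^2)$ formed from its replies, and broadcast each new model. The endpoints within distance $3A\kappa^{3/2}r_v/\beta$ of $v$ become its children.
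> 2. **Prune** for as long as the following applies. A node $v$ has at least two children, the subtree of its child $c$ contains a node $f$ of depth $j$ (possibly $f=c$), and no reply at $f$ has norm in $(r_c,\Lambda r_v]$. Then delete the other children of $v$ with their subtrees.
>
> The output $\hat w_t$ minimizes $\mathcal L_s$ among the first $t$ broadcast models. It is released only when training stops. If no node remains to expand, the server rebroadcasts $w^0$.

**Extension to a Fixed Honest Mixture.** Suppose that an unknown, fixed weighted average of the replies is always honest, and that their weighted second moment is at most $B^2\|g\|^2$. The variant ExactFL-M keeps a single model and learns aggregation weights $p$. Set

$$
H=32A^2,\quad\tau=\frac1{4H^2},\quad V=16H^2B^2,\quad R=\frac V{2\tau},\quad\lambda=\frac{\tau}{16V},
$$

$$
\Gamma=4B^2\sqrt{\kappa M},\quad K=\lceil64\kappa H^4\ln\Gamma\rceil,\quad J=1+\lceil\log_2(H^2\Gamma^3)\rceil.
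$$

For a probability vector $a$, write $x_a=\sum_ia_ix_i$. Let $\operatorname{clip}(x,r)$ be the projection of $x$ onto the centered ball of radius $r$, and let $m_p(r)=\sum_ip_i\operatorname{clip}(x_i,Rr)$.

Given the proxy gradient $\hat g$ at a broadcast model, let $\mathcal P$ be the set of probability vectors $a$ with

$$
\|x_a\|^2\le2A^2\langle\hat g,x_a\rangle,\qquad\sum_ia_i\|x_i\|^2\le2B^2\langle\hat g,x_a\rangle.
$$

With $Z=\max_{a\in\mathcal P}\langle\hat g,x_a\rangle$, the *plausible updates* form the compact convex set

$$
\mathcal C=\{x_a:a\in\mathcal P,\ \langle\hat g,x_a\rangle\ge Z/(8A^2)\}.
$$

> **Algorithm 2: ExactFL-M.** Start with $\hat w=w^0$, $\hat G=G$, uniform $p$ and no muted clients. Repeat the following epoch.
>
> 1. **Train.** Put $r_0=\hat G/(2H\Gamma^2)$, $\mathcal R=\{2^jr_0:0\le j<J\}$ and $w_0=\hat w$. For $k=0,\dots,K-1$, broadcast $w_k$ and find the largest $r\in\mathcal R$ with $\|m_p(r)\|\ge r$. Set $w_{k+1}=w_k-m_p(r)/(8\beta H^3)$, or $w_{k+1}=w_k$ if there is no such $r$.
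> 2. **Poll.** Broadcast $w_K$. An unmuted client *objects* if its reply has norm above $\hat G/(2\Gamma)$. If nobody objects, *accept*: set $(\hat w,\hat G)\leftarrow(w_K,\hat G/\Gamma)$ and end the epoch.
> 3. **Audit.** Look for a round $k<K$ with $\mathcal P\ne\emptyset$ and a scale $r\in\mathcal R$ such that $r\ge\operatorname{dist}(0,\mathcal C)/4$ and $\operatorname{dist}(m_p(r),\mathcal C)>\tau r$. If there is none, the audit *passes*: mute the objectors, accept and end the epoch.
> 4. **Correct.** Otherwise the audit *fails*. For the first such $(k,r)$, let $u$ be the unit vector from $m_p(r)$ toward its projection onto $\mathcal C$, and let $y_i=\operatorname{clip}(x_i,Rr)/r$. Draw a fresh $\zeta\sim\mathcal N(0,I_d)$, put $b=\operatorname{sign}\langle\zeta,u\rangle$, and update $p_i\propto p_i\exp(\lambda b\langle\zeta,y_i\rangle-2\lambda^2\|y_i\|^2)$.
>
> The output $\hat w_t$ is the value of $\hat w$ after $t$ rounds. Muted clients still take part in Step 1.

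### 4.2 Theoretical Analysis

**Appendix** B contains the formal statements and proofs.

**Property 1 (Exact Convergence)** [informal]. *Suppose that each round has an honest reply, and that at each fixed model the ratio $\mathcal L_s/\mathcal E$ and its inverse have polynomial tails. With high probability, for all $t$ simultaneously, ExactFL satisfies $\mathcal E(\hat w_t)\le\operatorname{poly}(t)\,4^{-t/S}$, where $S$ depends only on $M,\kappa,A$.*

*Remark.* There is no counterpart of the floor (1), and the bounds $V_1,V_2,V_3,\delta_0$ are not needed. In noiseless Gaussian least squares, the proxy condition holds with $n=1$ in every dimension, even with a different feature covariance.

**Property 2 (Fast Exact Convergence)** [informal]. *Suppose that a fixed mixture is honest, $A$ is constant, and the relative noise of a proxy gradient is at most $\rho$ in each direction. Then $n=\tilde O(\rho B^2)$ samples suffice for ExactFL-M to converge at rate $e^{-\Omega(t/\kappa)}$ for all $t$, after a delay of $\tilde O(\kappa B^2)$ rounds.*

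*Remark.* The hidden logarithms involve only $M,\kappa,B$ and the confidence level.

**Property 3 (Lower Bounds)** [informal]. *A method that chooses its broadcasts without the proxy and outputs one of them needs a time constant $S\ge2^M/(4M)$. In the setting of Property 2, every method needs $n=\tilde\Omega(\rho B^2)$.*

## 5. Conclusion and Discussions

A fixed proxy set can support exact linear convergence against both heterogeneous and malicious clients. The results have the following limits.

- They concern new algorithms, not SmartFL itself.
- The zero floor needs an interpolation-type condition and a private proxy set. Without interpolation, Property 1(c) gives a dimension-free statistical error.
- The constant $S$ is large: $\ln S=\tilde O(\kappa A^2M^2)$, while the lower bound is $\ln S=\Omega(M)$. Property 1 therefore establishes the type of convergence, and is not a claim of practical speed.

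It remains open whether a fixed proxy set permits a polynomial time constant when honest identities change arbitrarily.

## References

[1] Y. Xie, W. Zhang, R. Pi, F. Wu, Q. Chen, X. Xie, S. Kim. Robust federated learning against both data heterogeneity and poisoning attack via aggregation optimization. arXiv:2211.05554.

[2] S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.

[3] Y. Allouah et al. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. NeurIPS, 2023.

[4] N. Tupitsa, S. Horváth, M. Takáč, E. Gorbunov. Federated learning can find friends that are advantageous. arXiv:2402.05050.

[5] C. Xie, S. Koyejo, I. Gupta. Zeno++: Robust fully asynchronous SGD. ICML, 2020.

[6] X. Cao, M. Fang, J. Liu, N. Z. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. NDSS, 2021.

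[7] G. Molodtsov et al. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614.

[8] W. Liu et al. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352.

[9] V. S. Mai, K. Chakrabarti, R. J. La, D. Maity. Enhancing robustness of federated learning via server learning. arXiv:2604.03226.

[10] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[11] H. Liu et al. LiD-FL: Towards list-decodable federated learning. AAAI, 2025.

[12] C. Dwork et al. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

[13] A. Blum, M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. ICML, 2015.

[14] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[15] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

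[16] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. IEEE Trans. Inf. Theory, 2013.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.

# Supplementary Material

## A. Additional Related Work

The proof of Property 2 uses several known ideas. Controlling data reuse by counting transcripts comes from adaptive data analysis [12, 13]. Updating multiplicative weights only after a detected error follows [14], and the quadratic correction follows second-order expert bounds [15]. Encoding a direction by the sign of a Gaussian measurement comes from one-bit compressed sensing [16]. Lemma 6 uses Maurey's sampling argument.

## B. Proofs and Additional Analysis

### B.1 Proof of Property 1

**Definition 1.** $\mathcal L$ is *$\beta$-smooth* if $\mathcal L(w')\le\mathcal L(w)+\langle g(w),w'-w\rangle+\frac\beta2\|w'-w\|^2$ for all $w,w'$. It is *$\mu$-PL* if $2\mu\mathcal E(w)\le\|g(w)\|^2$ for all $w$.

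Taking $w'=w-g(w)/\beta$ gives the second inequality in

$$
2\mu\mathcal E(w)\le\|g(w)\|^2\le2\beta\mathcal E(w).\tag{3}
$$

Smoothness and (3) give $\mathcal E(w')\le\big(\sqrt{\mathcal E(w)}+\sqrt{\beta/2}\,\|w'-w\|\big)^2$. Applying (3) again,

$$
\|g(w')\|\le\sqrt\kappa\,\|g(w)\|+\beta\|w'-w\|.\tag{4}
$$

**Assumption 1.** For some $\epsilon\ge0$, every round whose broadcast model has $\|g\|>\epsilon$ contains an honest reply.

*Remark.* The proof in [1] uses an update $\Delta$ with $\langle g,\Delta\rangle+\gamma\|g\|^2\le\epsilon_0$ and $\|\Delta\|\le\eta_0\|g\|$. Then $x=-2\Delta/\gamma$ satisfies Assumption 1 with $\epsilon^2=2\epsilon_0/\gamma$ and $A=\max\{1,2\eta_0/\gamma\}$. That paper imposes the condition on the proxy gradient, whereas we impose it on the true gradient. The tree never evaluates a loss, so part (a) below also holds for $\mathcal L_s$ under their version.

**Assumption 2.** The proxy set, the server's coins, and the clients' joint data and coins are mutually independent. Clients learn about the server only through its broadcasts.

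**Assumption 3.** There are $C\ge1$ and $\nu>0$ such that, for each fixed $w$ and each $\omega\ge1$,

$$
\Pr\big[\mathcal E(w)/\omega\le\mathcal L_s(w)\le\omega\,\mathcal E(w)\big]\ge1-C\omega^{-\nu}.
$$

*Remark.* Let $\mathcal L(w)=\frac12(w-w^*)^\top\Sigma(w-w^*)$. Take one proxy sample with loss $\frac12\langle z,w-w^*\rangle^2$, where $z\sim\mathcal N(0,\Sigma')$ and $\Sigma/c\preceq\Sigma'\preceq c\Sigma$. Then $\mathcal L_s(w)$ equals $\mathcal E(w)$ times a $\chi_1^2$ variable times a number in $[1/c,c]$. Each tail has probability at most $\sqrt{c/\omega}$, so Assumption 3 holds with $\nu=1/2$ and $C=2\sqrt c$.

**Property 1 (formal).** *Let $S=2M^{D(2M+1)}$ and*

$$
e_t=\frac1{2\mu}\max\big\{\epsilon^2,\ G^24^{-\lfloor t/S\rfloor}\big\}.
$$

*(a) Under Assumption 1, for every $t\ge1$, one of the first $t$ models broadcast by Algorithm 1 has $\|g\|^2\le2\mu e_t$, and hence $\mathcal E\le e_t$.*

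*(b) Under Assumptions 1–3, with probability at least $1-\delta$,*

$$
\mathcal E(\hat w_t)\le(2Ct^2/\delta)^{2/\nu}e_t\qquad\text{for all }t\ge1.
$$

*In particular, if $\epsilon=0$, then $\mathcal E(\hat w_t)\to0$ linearly, almost surely.*

*(c) In place of Assumption 3, suppose that $\Pr[|\mathcal L_s(w)-\mathcal L(w)|>b_0+\sigma\sqrt{\omega/n}]\le2e^{-\omega}$ for each fixed $w$ and $\omega>0$. Then, with probability at least $1-\delta$, for all $t\ge1$,*

$$
\mathcal E(\hat w_t)\le e_t+2b_0+2\sigma\sqrt{\ln(4t^2/\delta)/n}.
$$

We begin with the geometry of the tree. If $c$ is a child of a node $v$ of depth $j$, then

$$
r_c\le\Lambda^MG_{j+1}=G_j/\Lambda\le r_v/\Lambda.\tag{5}
$$

Summing a geometric series, every node $f$ in the subtree of $v$ lies within $6A\kappa^{3/2}r_v/\beta$ of $v$. Since $A(\sqrt\kappa+6A\kappa^{3/2})\le\Lambda$, inequalities (2) and (4) give the following fact.

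> $(\ast)$ If one of $v,f$ has gradient norm at most $r_v$, then an honest reply at the other has norm at most $\Lambda r_v$.

By Cauchy–Schwarz, an honest reply also has norm at least $\|g\|$. Call a node $v$ *valid* if $\|g(v)\|\le r_v$.

**Lemma 1.** *If every round up to the end of stage $j$ has an honest reply, then after that stage the tree has a valid node of depth $j$.*

*Proof.* The root is valid. It therefore suffices to show that each valid node receives a valid child, and retains one for as long as it stays in the tree.

*Expansion.* Let $v$ be valid, of depth $i$. Follow honest replies from $w_0=v$. By smoothness and (2),

$$
\mathcal E(w_{k+1})\le\mathcal E(w_k)-\frac{\|g(w_k)\|^2}{2\beta A^2}\le\Big(1-\frac1{\kappa A^2}\Big)\mathcal E(w_k).
$$

By (3), $\|g(w_k)\|\le\sqrt\kappa\,r_ve^{-k/(2\kappa A^2)}$. Step $k$ has length at most $\|g(w_k)\|/(\beta A)$, so the path has length at most

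$$
\frac{\sqrt\kappa\,r_v}{\beta A}(1+2\kappa A^2)\le\frac{3A\kappa^{3/2}r_v}{\beta}.
$$

Thus $w_D$ becomes a child. It is valid because

$$
\|g(w_D)\|\le\Lambda\cdot\Lambda^MG_i\cdot\Lambda^{-2(M+1)}=G_{i+1}.
$$

*Pruning.* When a triple $(v,c,f)$ triggers a deletion, $v$ is the only surviving node that loses children. Suppose that $v$ is valid. We show that $c$ is valid.

By $(\ast)$, an honest reply at $f$ has norm at most $\Lambda r_v$. No reply at $f$ has norm in $(r_c,\Lambda r_v]$, so this norm is at most $r_c$. Hence $\|g(f)\|\le r_c$.

Now apply $(\ast)$ to $c$ and $f$. An honest reply at $c$ has norm at most $\Lambda r_c$. By the definition of $r_c$, this norm is at most $r_c$. Hence $\|g(c)\|\le r_c$. ∎

**Lemma 2.** *After stage $j$, the tree has at most $M^{2MD}$ nodes of depth $j$, whatever the replies are.*

*Proof.* Let $v_0,\dots,v_j=f$ be the path from the root to such a node. Pruning has terminated. So whenever $v_i$ has at least two children, some reply at $f$ has norm in

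$$
I_i=(r_{v_{i+1}},\Lambda r_{v_i}].
$$

By (5), $I_i$ and $I_{i'}$ are disjoint when $i'\ge i+2$. Each of the $M$ norms therefore lies in at most two of these intervals, and at most $2M$ nodes on the path have several children.

Every node has at most $M^D$ children. A walk from the root that chooses children uniformly thus reaches $f$ with probability at least $M^{-2MD}$. These probabilities sum to at most one over all $f$ of depth $j$. ∎

*Proof of Property 1.* (a) If one of the first $t$ broadcast models has $\|g\|\le\epsilon$, we are done. Otherwise each of these rounds has an honest reply.

An expansion takes $M+\dots+M^D\le2M^D-2$ rounds. By Lemma 2, each stage takes at most $S$ rounds, counting the initial broadcast in the first stage. So $j=\lfloor t/S\rfloor$ stages are complete by round $t$. If $j\ge1$, Lemma 1 gives a broadcast model with

$$
\|g\|\le\Lambda^MG_j\le G\Lambda^{-j}\le G2^{-j}.
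$$

If $j=0$, use the root.

(b) The broadcasts do not use $\mathcal D_s$, so they are independent of it. Condition on them. Apply Assumption 3 to the $i$-th model with $\omega_i=(2Ci^2/\delta)^{1/\nu}$. The failure probabilities sum to at most $\sum_i\delta/(2i^2)<\delta$. Outside these failures, with $w$ the model from (a),

$$
\mathcal E(\hat w_t)\le\omega_t\mathcal L_s(\hat w_t)\le\omega_t\mathcal L_s(w)\le\omega_t^2e_t.
$$

Letting $\delta\downarrow0$ gives the almost sure claim.

(c) Use the same union bound with $\omega_i=\ln(4i^2/\delta)$, and compare $\hat w_t$ with $w$ additively. ∎

### B.2 Proof of Property 2

**Assumption 4.** There are a fixed probability vector $q$, unknown to the server, and $B\ge1$ such that in every round $x_q$ satisfies (2) and $\sum_iq_i\|x_i\|^2\le B^2\|g\|^2$.

**Assumption 5.** The proxy samples are IID. For some $\rho\ge1$, every $w$ with $g=g(w)\ne0$, every unit vector $v$ and every $|s|\le1/\rho$,

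$$
\mathbb E\exp\big(s\langle\nabla\ell(w,\xi)-g,v\rangle/\|g\|\big)\le e^{\rho s^2}.
$$

If $g(w)=0$, then $\nabla\ell(w,\xi)=0$ almost surely.

*Remark.* Assumption 4 is the usual strong growth condition when benign clients return local gradients. Clients outside the support of $q$ are unrestricted. Assumption 5 controls one direction at a time, so the total noise may grow with $d$.

**Property 2 (formal).** *Let Assumptions 2, 4 and 5 hold. Put $N=\lceil86V\tau^{-2}\ln(2M/\delta)\rceil$, and suppose that*

$$
n\ge\rho H^2\Big[N\ln\big(2KJ(M+1)\big)+\lceil B^2\rceil\ln M+\ln(4K/\delta)\Big].\tag{6}
$$

*With probability at least $1-\delta$, Algorithm 2 performs at most $M+N$ audits in its entire run, and for all $t$,*

$$
\mathcal E(\hat w_t)\le\frac{G^2}{2\mu}\exp\Big(-\frac{(t-N(K+1))_+}{33\kappa H^4}\Big).
$$

For constant $A$, condition (6) is met by $n=O(\rho B^2\ln(M/\delta)\ln(\kappa MB))$.

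Call a round *reliable* if, for every probability vector $a$,

$$
|\langle\hat g-g,x_a\rangle|\le\frac{\|g\|}{16A^2}\Big(\|x_a\|^2+\frac1{B^2}\sum_ia_i\|x_i\|^2\Big)^{1/2}.\tag{7}
$$

An audit is reliable if all its $K$ rounds are.

**Lemma 3.** *In a reliable round, $x_q\in\mathcal C$, and every $v\in\mathcal C$ has $\|v\|\le H\|g\|$ and $\langle g,v\rangle\ge\|g\|^2/H$. Consequently $h=\operatorname{dist}(0,\mathcal C)$ satisfies $\|g\|/H\le h\le A\|g\|$.*

*Proof.* For $a=q$, the right side of (7) is at most $\|g\|^2/2$. So $\langle\hat g,x_q\rangle\ge\|g\|^2/2$ and $q\in\mathcal P$.

For $a\in\mathcal P$, put $z=\langle\hat g,x_a\rangle^{1/2}$. Then $\|x_a\|\le\sqrt2Az$, and the right side of (7) is at most $\|g\|z/(8A)$. Hence

$$
z^2\le\sqrt2A\|g\|z+\|g\|z/(8A),
$$

which gives $z\le2A\|g\|$ and $\|x_a\|\le H\|g\|$. It follows that $\|g\|^2/2\le Z\le4A^2\|g\|^2$, so $x_q\in\mathcal C$.

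If also $z^2\ge Z/(8A^2)$, then $z\ge\|g\|/(4A)$. The error in (7) is then at most $z^2/2$, and $\langle g,x_a\rangle\ge z^2/2\ge\|g\|^2/H$. ∎

**Lemma 4.** *If $\|g(\hat w)\|\le\hat G$ at the start of an epoch and a reliable audit of it passes, then $\|g(w_K)\|\le\sqrt\kappa\,\hat G/\Gamma^2$.*

*Proof.* We show by induction that $\mathcal E(w_k)$ does not increase. Given this up to round $k$, (3) and Lemma 3 yield $h\le A\sqrt\kappa\,\hat G\le\max\mathcal R$. There are two cases.

- If $h\ge2r_0$, some $r_1\in\mathcal R$ lies in $(h/4,h/2]$. As the audit passes, $\|m_p(r_1)\|\ge h-\tau r_1\ge r_1$. So a step is taken, at a scale $r\ge r_1$.
- If $h<2r_0$, every scale in $\mathcal R$ exceeds $h/4$.

In both cases the audit checks the scale of any step taken. So the aggregate $m=m_p(r)$ of such a step has some $v\in\mathcal C$ with $\|m-v\|\le\tau r\le\tau\|m\|$. Lemma 3 gives

$$
\|m\|\le2H\|g\|,\qquad\langle g,m\rangle\ge\Big(\frac1H-2\tau H\Big)\|g\|^2=\frac{\|g\|^2}{2H}.
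$$

By smoothness, the step lowers $\mathcal E$ by at least $\|g\|^2/(32\beta H^4)\ge\mathcal E/(16\kappa H^4)$. This completes the induction.

If all $K$ steps are taken, then $\|g(w_K)\|\le\sqrt\kappa\,\hat Ge^{-K/(32\kappa H^4)}\le\sqrt\kappa\,\hat G/\Gamma^2$. Otherwise some round has $h<2r_0$, and hence $\|g\|\le2Hr_0=\hat G/\Gamma^2$. Monotonicity and (3) then give the claim. ∎

**Lemma 5.** *Let $\Phi=\mathrm{KL}(q\|p)$. If a reliable audit fails, the updated value $\Phi'$ satisfies $\mathbb E_\zeta e^{\Phi'-\Phi}\le e^{-\tau^2/(86V)}$.*

*Proof.* Write $y_a=\sum_ia_iy_i$. Since $r\ge h/4\ge\|g\|/(4H)$,

$$
\sum_iq_i\|y_i\|^2\le\sum_iq_i\|x_i/r\|^2\le V.
$$

The inequality $(s-R)_+\le s^2/(4R)$ then gives $\|y_q-x_q/r\|\le\tau/2$. As $\mathcal C$ is convex and contains $x_q$, we have $\langle u,x_q-m_p(r)\rangle>\tau r$. Therefore

$$
\langle u,y_q-y_p\rangle\ge\tau/2.\tag{8}
$$

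The vector $b\zeta$ is $|\langle\zeta,u\rangle|u$ plus an independent standard Gaussian on $u^\perp$. A 1-Lipschitz function $\phi$ of a standard Gaussian satisfies $\mathbb Ee^{s(\phi-\mathbb E\phi)}\le e^{s^2/2}$ for all real $s$ [17, Theorem 5.5]. So, with $c_0=\sqrt{2/\pi}>3/4$, for every $v$,

$$
\mathbb Ee^{\langle b\zeta,v\rangle}\le e^{c_0\langle u,v\rangle+\|v\|^2/2}.
$$

Put $z_i=c_0\lambda\langle u,y_i\rangle$. The update rule and $\|y_i-y_q\|^2/2\le\|y_i\|^2+V$ give

$$
\begin{aligned}
\mathbb Ee^{\Phi'-\Phi}
&\le e^{2\lambda^2V}\sum_ip_i\,\mathbb Ee^{\lambda\langle b\zeta,y_i-y_q\rangle-2\lambda^2\|y_i\|^2}\\
&\le e^{3\lambda^2V-c_0\lambda\langle u,y_q\rangle}\sum_ip_ie^{z_i-z_i^2}.
\end{aligned}
$$

Since $|z_i|\le\lambda R=1/32$, we have $e^{z_i-z_i^2}\le1+z_i$. The last sum is thus at most $e^{c_0\lambda\langle u,y_p\rangle}$. By (8), the total exponent is at most

$$
3\lambda^2V-\frac{3\lambda\tau}8=-\frac{3\tau^2}{256V}\le-\frac{\tau^2}{86V}.\qquad∎
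$$

**Lemma 6.** *With probability at least $1-\delta/2$, every audit preceded by fewer than $N$ failures is reliable.*

*Proof.* First fix a model and its replies, and let $l=\lceil B^2\rceil$. There are at most $M^l$ averages $v$ of $l$ replies, with repetition allowed. By Assumption 5 and Chernoff's bound with $s=1/(\rho H)$, all of them satisfy

$$
|\langle\hat g-g,v\rangle|\le(2/H)\|g\|\|v\|,
$$

except with probability at most $2M^le^{-n/(\rho H^2)}$. On this event, fix $a$ and draw the $l$ indices independently from $a$. Then $\mathbb Ev=x_a$ and $\mathbb E\|v\|^2\le\|x_a\|^2+l^{-1}\sum_ia_i\|x_i\|^2$. Jensen's inequality gives (7).

Now condition on all randomness except $\mathcal D_s$, including the whole sequence of Gaussian vectors. The proxy affects the run only through the audit *verdicts*. A verdict is either "pass" or one of at most $2KJ$ triples $(k,r,b)$. Each finite sequence of verdicts therefore determines the models and replies of the next audit, if there is one.

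Each pass mutes a new client, so there are at most $M$ passes. A sequence with $j$ failures is specified by their verdicts and by $j+1$ run lengths of passes. The number of sequences with fewer than $N$ failures is thus at most

$$
\sum_{j<N}(2KJ)^j(M+1)^{j+1}\le\big(2KJ(M+1)\big)^N.
$$

Take a union bound over these sequences and over the $K$ rounds of the next audit, and use (6). ∎

*Proof of Property 2.* Let $F_j$ be the event that a $j$-th failure occurs and that all audits up to and including it are reliable. This event is determined before the $j$-th Gaussian vector is drawn. Let $\Phi_j$ be the potential after that correction, and let $F_0$ be the sure event. Lemma 5 gives

$$
\mathbb E[e^{\Phi_j}\mathbf 1_{F_j}]\le e^{-\tau^2/(86V)}\,\mathbb E[e^{\Phi_{j-1}}\mathbf 1_{F_{j-1}}].
$$

Since $\Phi_0\le\ln M$ and $\Phi_N\ge0$, we get $\Pr(F_N)\le\delta/2$. Together with Lemma 6, this shows that with probability at least $1-\delta$ there are fewer than $N$ failures and all audits are reliable. There are then at most $M+N$ audits. We work on this event.

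Call client $i$ *heavy* if $q_i\ge1/(4MB^2)$. We claim that at the start of every epoch, $\|g(\hat w)\|\le\hat G$ and no heavy client is muted. This holds initially, and a failed audit does not affect it. Two cases remain, in which $g$ denotes $g(w_K)$.

*Nobody objects.* The clients that are not heavy have total weight at most $1/(4B^2)$. By Cauchy–Schwarz, their contribution to $x_q$ has norm at most $\|g\|/2$. Hence

$$
\|g\|\le\|x_q\|\le\hat G/(2\Gamma)+\|g\|/2,
$$

so $\|g\|\le\hat G/\Gamma$.

*The audit passes.* Lemma 4 gives $\|g\|\le\sqrt\kappa\,\hat G/\Gamma^2\le\hat G/\Gamma$. A heavy client has

$$
\|x_i\|\le2B^2\sqrt M\,\|g\|\le\hat G/(2\Gamma),
$$

so it does not object and is not muted. This proves the claim.

By round $t$, at least $\lfloor t/(K+1)\rfloor-N+1$ epochs have been accepted. Therefore

$$
\|g(\hat w_t)\|\le G\,\Gamma^{-(t/(K+1)-N)_+}.
$$

The result follows from (3) and $K+1\le66\kappa H^4\ln\Gamma$. ∎

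### B.3 Proof of Property 3

**Property 3 (formal).**

*(a) Suppose that an algorithm chooses its broadcasts without the proxy and guarantees the conclusion of Property 1(a), with some integer $S$, for $A=3$, $\beta=\mu=G=1$ and $\epsilon=0$. Then $S\ge2^M/(4M)$.*

*(b) Let $\rho\ge8$, and let $B^2$ be an integer with $4\le B^2\le M/2$. Suppose that an algorithm outputs a model with $\mathcal E<1/4$ with probability at least $1/2$, on every instance satisfying Assumptions 2, 4 and 5 with $A=\beta=\mu=1$. Then, however many rounds it uses,*

$$
n\ge\frac{\rho B^2\ln\lfloor M/B^2\rfloor}{32\ln(B^2+1)}.
$$

*Proof.* In both parts, $\mathcal L(w)=\frac12\|w-\theta\|^2$ and $w^0=0$, with $\theta$ uniform on a finite set $\Theta$. The replies will not depend on $\theta$.

(a) Let $d=1$ and $\Theta=\{\sum_{j=1}^{M-1}2b_j3^{-j}:b_j\in\{0,1\}\}$. Given a broadcast $w$, let $\theta_0$ be a nearest point of $\Theta$. Let $\Theta_j$ consist of the points whose digits first differ from those of $\theta_0$ at position $j$.

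The set $\Theta_j$ has diameter less than $3^{-j}$, and each $\theta\in\Theta_j$ satisfies

$$
|w-\theta|\ge|\theta-\theta_0|/2>3^{-j}/2.
$$

So the numbers $w-\theta$, for $\theta\in\Theta_j$, have one sign and differ by a factor of at most 3. Client $j<M$ replies with the one of largest magnitude, and client $M$ replies with $w-\theta_0$. Assumption 1 then holds for all $\theta$ at once.

Each broadcast is within $3^{-M}$ of at most one point of $\Theta$. The probability that one of the first $t$ broadcasts has $|g|\le3^{-M}$ is thus at most $t2^{1-M}$. The guarantee makes this probability one at $t=2MS$, so $2MS\ge2^{M-1}$.

(b) Put $k=B^2$ and $m=\lfloor M/k\rfloor$. Split $w\in\mathbb R^{km}$ into $k$ blocks $w_j\in\mathbb R^m$. Let $\Theta$ consist of the $m^k$ vectors each of whose blocks is a standard basis vector $\mathbf e_i$.

Client $(j,i)$ replies with the gradient of $\frac k2\|w_j-\mathbf e_i\|^2$, and any remaining clients reply with $0$. Let $q$ be uniform on the $k$ clients with $\mathbf e_i=\theta_j$. Then $x_q=g$, and the $q$-weighted second moment of the replies is $k\|g\|^2$. So Assumption 4 holds.

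A proxy sample is $(\chi,z,y)$, where $\chi$ is Bernoulli with mean $\alpha=8/\rho$, $z$ is an independent uniform sign vector, and $y=\chi\langle z,\theta\rangle$. Its loss is $\frac{\chi}{2\alpha}(\langle z,w\rangle-y)^2$, whose gradient has mean $g$. For a unit vector $v$,

$$
X:=\frac{\langle\nabla\ell,v\rangle}{\|g\|}=\frac\chi\alpha\Big\langle z,\frac g{\|g\|}\Big\rangle\langle z,v\rangle.
$$

The $2j$-th moment of a normalized sum of random signs is at most $(2j-1)!!\le2^jj!$. By Cauchy–Schwarz, $\mathbb E|X|^j\le\alpha(2/\alpha)^jj!$. For $|s|\le1/\rho$, summing the exponential series gives

$$
\mathbb Ee^{sX}\le1+s\,\mathbb EX+8s^2/\alpha\le e^{s\mathbb EX+\rho s^2}.
$$

So Assumption 5 holds.

The pair $(\chi,z)$ is independent of $\theta$. The label $y$ is zero when $\chi=0$ and takes at most $k+1$ values otherwise. The mutual information between $\theta$ and everything the server sees is therefore at most $n\alpha\ln(k+1)$.

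Points of $\Theta$ are at least $\sqrt2$ apart, so a model with $\mathcal E<1/4$ identifies $\theta$. Fano's inequality gives

$$
\frac12\le\frac{n\alpha\ln(k+1)+\ln2}{k\ln m}.
$$

Since $\ln2\le(k\ln m)/4$, the bound follows. ∎
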